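# Robust Memorization Needs Logarithmic Width Beyond the First Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Egosi, Yehudai and Shamir showed that a ReLU network narrower than its input needs width logarithmic in $N$ to memorize $N$ points robustly. Their argument concerns only the first layer and relies on its linearity. We prove a lower bound for a narrow layer in any position. Let the map from the $d\gtrsim\log N$ inputs to a layer of width $k<d$ be an arbitrary continuous function, which may be random and may depend on $b\le N$ bits about the data. Then the best guaranteed ratio of robustness radius to class separation is
$$\sqrt{k/d}\,\cdot\,(b/N)^{1/\lceil k/2\rceil},$$
up to a factor $O(\log^2N)$. The impossibility result loses no logarithms. It shows that for every even $k$, their robust Johnson–Lindenstrauss lemma is optimal up to a universal constant among all data-independent continuous maps. For odd $k$, we construct nonlinear maps with a better exponent. The lower bound extends to ReLU networks with unrestricted real weights.

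## 1 Introduction

A network *memorizes* a dataset if it outputs the correct label at each of the $N$ data points. It memorizes *robustly* if it outputs that label on a whole ball of radius $\sigma$ around each point. Constant width is enough for the first task (Vardi et al., 2022), but not for the second. Suppose that the data lie in $\mathbb R^d$ and that differently labeled points are at distance at least $\delta$. Egosi, Yehudai and Shamir (2025) proved that for $k<d$, some dataset forces $\sigma/\delta=O(N^{-2/k})$ on every network of width $k$. Conversely, their robust Johnson–Lindenstrauss (JL) lemma shows that a random projection to $k$ dimensions keeps the balls of different classes disjoint when $\sigma/\delta\lesssim\sqrt{k/d}\,N^{-2/k}$. They left open whether the factor $\sqrt{k/d}$ is needed.

Their lower bound finds two differently labeled inputs whose difference lies in the kernel of the first weight matrix. It says nothing once that matrix has $d$ rows. Yet many architectures widen first and narrow later, and a classifier is often trained on a low-dimensional embedding produced by a large frozen network. Can nonlinear processing before the narrow layer remove the obstruction?

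The answer has to depend on how much the earlier layers know about the data. If they memorize the dataset themselves, one neuron can carry their answer. We determine what happens short of that point. We call the map from the input to the narrow layer the *encoder*, and place no restriction on the layers after it. Our contributions are the following.

- **A lower bound for all continuous encoders.** An encoder with $k$ outputs that depends on $b\le N$ bits about the data cannot guarantee a ratio above $C\sqrt{k/d}\,(b/N)^{1/\lceil k/2\rceil}$ (Theorem 4.1). Its size, depth and Lipschitz constant are arbitrary.
- **A matching construction.** This ratio is attainable up to a factor $O(\log^2N)$ (Theorem 4.2). For $k\gg\log N$ we also find the leading constant, and a random projection attains it (Theorem 4.4).
- **A lower bound for real weights.** For ReLU networks, the same bound holds at all hidden layers simultaneously, with $b$ replaced by a polynomial in the size of the encoder (Theorem 4.5).
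- **A collision theorem.** The main tool says that under any continuous map to $\mathbb R^k$, the balls of radius $O(\sqrt k\,n^{-1/\lceil k/2\rceil})$ around $2n$ Gaussian points have a collision with constant probability (Theorem 5.1). The radius does not depend on $d$.

Thus, unless the encoder holds $N^{1-o(1)}$ bits about the data, a ratio independent of $N$ requires logarithmic width. At the level of the exponent of $N$, all data-independent nonlinear processing is worth one extra neuron when $k$ is odd, and none when $k$ is even.

## 2 Related Works

**Robust memorization.** The closest work is Egosi et al. (2025). Yu et al. (2024) showed that optimal $l_\infty$ robustness can require a first layer of width $d$. Kim et al. (2025) showed that a first layer of width $k$ can force $2\sigma/\delta\le\sqrt{k/\min\{N-1,d\}}$. All three width bounds use the kernel of the first layer. Kim et al. also bound the total number of parameters. For very small radii they project the data and place each ball inside one cell of a shifted grid. Our construction extends this idea to balls that cross several walls of the grid.

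**Topology and dimension reduction.** Topological obstructions to continuous dimension reduction are well known (Landweber et al., 2016), and have been applied to narrow architectures (Ren and Lim, 2026; Syed et al., 2026). Lui et al. (2018) used the waist inequality of Gromov (2003) to bound the retrieval precision of Lipschitz encoders. These results do not determine when the neighborhoods of a finite sample must collide. The exponent $1/\lceil k/2\rceil$ appears in Matoušek (1990), who used the van Kampen–Flores theorem to construct finite metric spaces that require large distortion in $\mathbb R^k$. We borrow this use of the theorem. The new steps are the transfer to independent random points and the gain of the factor $\sqrt{k/d}$.

**Concentration and robustness.** Bubeck and Sellke (2021) combine isoperimetry with a union bound over a model class to show that smooth interpolation needs many parameters. We also use random data and a union bound, but we count only the encoder. The rest of the network may be arbitrarily large.

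## 3 Preliminaries

**Notations.** Norms are Euclidean, $B(x,r)$ is a closed ball, and logarithms are natural. The letters $c,C$ denote positive universal constants. Throughout, $N\ge2$, $b\ge1$ and $1\le k<d$ are integers, and
$$m=\lceil k/2\rceil .$$

**Neural Networks.** A *ReLU encoder* of depth $L$ is a composition of $L$ maps $x\mapsto[Wx+w]_+$. The layers of a feedforward ReLU network up to a given hidden layer form such an encoder. Its number of parameters counts all entries of its weight matrices and bias vectors.

**Data Assumptions and Robustness.** A dataset consists of $N$ points $x_i\in\mathbb R^d$ with labels $y_i\in\{\pm1\}$. It is *$\delta$-separated* if $\|x_i-x_j\|\ge\delta$ whenever $y_i\ne y_j$. A function *$\sigma$-robustly memorizes* it if the function equals $y_i$ on $B(x_i,\sigma)$ for each $i$. The *Gaussian dataset* has independent points $x_i\sim\mathcal N(0,I_d)$, of which the first $\lfloor N/2\rfloor$ have label $+1$ and the others $-1$.

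**Definition 3.1.** A continuous map $F:\mathbb R^d\to\mathbb R^k$ *$\sigma$-preserves* a dataset if $F(B(x_i,\sigma))\cap F(B(x_j,\sigma))=\emptyset$ whenever $y_i\neq y_j$.

If $h\circ F$ memorizes $\sigma$-robustly for some function $h$, then $F$ is $\sigma$-preserving. The converse holds with $h$ a ReLU network, since such a network can take the values $\pm1$ on any two disjoint compact sets.

**Definition 3.2.** A *$b$-bit encoder* is a random family of at most $2^b$ continuous maps $\mathbb R^d\to\mathbb R^k$, drawn independently of the data. It *guarantees the ratio $\sigma/\delta$* if, for every $\delta$-separated dataset of size $N$, with probability at least $2/3$ some member of the family $\sigma$-preserves the dataset. Let $\rho(N,d,k,b)$ be the supremum of the ratios that $b$-bit encoders can guarantee.

The member of the family is chosen after seeing the data. By rescaling, only the ratio of $\sigma$ to $\delta$ matters. The case $b=1$ covers random features and frozen encoders of any size. Larger $b$ covers, for example, fine-tuning $b/32$ weights in 32-bit precision.

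## 4 Main Results

The benchmark is the random projection of Egosi et al. (2025), which gives
$$\rho(N,d,k,b)\ \ge\ \frac1{2\sqrt e}\sqrt{\frac kd}\;N^{-2/k}.\tag{1}$$
We recall its short proof in Appendix B, which also proves the results of this section.

### 4.1 Robust Memorization With Continuous Encoders

**Theorem 4.1.** *If $d\ge48\log N$ and $b\le N$, then*
$$\rho(N,d,k,b)\ \le\ C\sqrt{\frac kd}\left(\frac bN\right)^{1/\lceil k/2\rceil}.$$

The hard instance is the Gaussian dataset, and the assumption on $d$ serves only to make it well separated. The bound also applies to $l_p$ perturbations for $p\ge2$, whose balls are larger. Its dependence on every parameter is correct up to logarithms:

**Theorem 4.2.** *If $b\le N$, then*
$$\rho(N,d,k,b)\ \ge\ \frac{c}{\log^2N}\sqrt{\frac kd}\left(\frac bN\right)^{1/\lceil k/2\rceil}.$$

For odd $k$ the exponent of $N$ is $2/(k+1)$. Linear maps are limited to the exponent $2/k$ even when they are fitted to the data (Egosi et al., 2025, Theorem 5.2), so here nonlinearity helps. In two regimes it helps by at most a constant, as one sees by comparing Theorem 4.1 with (1).

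**Corollary 4.3.** *Let $d\ge48\log N$ and $b\le N$. If $k\ge\log N$, or if $k$ is even and $b\le2^k$, then*
$$c\sqrt{k/d}\;N^{-2/k}\ \le\ \rho(N,d,k,b)\ \le\ C\sqrt{k/d}\;N^{-2/k}.$$

Above logarithmic width, even the constant cannot be improved.

**Theorem 4.4.** *If $k\ge48\log N$, then for every $b$,*
$$\rho(N,d,k,b)=\frac12\sqrt{\frac kd}\left(1\pm O\!\left(\sqrt{\frac{\log N+b/N}{k}}\right)\right).$$

So for $k\gg\log N$, beating a random projection by one percent takes $\Omega(Nk)$ bits about the data.

### 4.2 Robust Memorization With ReLU Encoders

A real weight can hold any number of bits, so fully trained networks need a separate statement. For a ReLU encoder with $P$ parameters, $U$ neurons and depth $L$, set
$$V=P\cdot\min\{U+\log N,\ dL^2\log N\}.$$

**Theorem 4.5.** *Let $d\ge48\log N$ and $\delta=\sqrt d$. With probability at least $1-1/N$, the Gaussian dataset is $\delta$-separated and has the following property. Take any ReLU network that $\sigma$-robustly memorizes it, and any hidden layer of any width $k<d$. If the encoder ending at that layer has $V\le cN$, then*
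$$\frac\sigma\delta\ \le\ C\sqrt{\frac kd}\left(\frac VN\right)^{1/\lceil k/2\rceil}.$$

Solving for $k$ gives the statement in the title.

**Corollary 4.6.** *In Theorem 4.5, if also $V\le N^{1-\epsilon}$ for some $\epsilon>0$, then*
$$k\ \ge\ \max\left\{\frac{\epsilon\log N}{\log(C\delta/\sigma)},\ \left(\frac{\sigma}{C\delta}\right)^2d\right\}.$$

On bounded data, the construction behind Theorem 4.2 is itself a small ReLU encoder.

**Proposition 4.7.** *Let $k\le\log N$, $b\le N$ and $R\ge1$, and let $\sigma/\delta$ be at most the bound in Theorem 4.2. Every $\delta$-separated dataset in $B(0,R\delta)$ is $\sigma$-preserved by a ReLU encoder with $k$ outputs, depth $L=O(\log(RdN))$ and $O(b+d\log N+L\log^2N)$ parameters.*

**Remark 4.8 (Tightness for real weights).** Fix $k$ and $\beta\in(0,1)$, and let $48\log N\le d=N^{o(1)}$. Consider ReLU encoders with $k$ outputs, at most $N^\beta$ parameters and depth at most $\log^2N$. They have $V\le N^{\beta+o(1)}$. Apply Theorem 4.5, and Proposition 4.7 with $R=2$ and $b=\lfloor N^\beta/\log N\rfloor$. With probability tending to one, the best ratio that these encoders achieve on the Gaussian dataset is $N^{-(1-\beta)/\lceil k/2\rceil+o(1)}$.

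### 4.3 Proof Intuition

For the lower bound, split the Gaussian dataset into $10b$ independent blocks of about $N/b$ points each. At radius $C\sqrt k\,(b/N)^{1/m}$, any fixed continuous map fails on each block with probability at least $1/4$, by the theorem of the next section. Its chance of succeeding on all blocks is then far below $2^{-b}$, and a union bound applies. Since the separation is of order $\sqrt d$, this gives Theorem 4.1. For real weights, we replace the union bound by a count of the collision patterns that an architecture can produce.

For the construction, we compute $D=O(\log N)$ random periodic features, each equal to $0$ or $1$ outside thin slabs. Each ball is sent into a face of the cube $[0,1]^D$, whose dimension is the number of features that may vary on the ball. Different classes receive disjoint faces. Faces of dimension at most $m-1$ stay disjoint under a generic linear map to $\mathbb R^k$, because $2(m-1)<k$. A ball needs a larger face with probability about $(D\sigma\sqrt d/\delta)^m$. We spend $O(\log N)$ bits and one neuron on each such ball to move its face out of the way. Hence $b\approx N(\sigma\sqrt d/\delta)^m$, up to logarithms.

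## 5 Preserving Continuous Maps

Fix a continuous $F:\mathbb R^d\to\mathbb R^k$. We say that $x$ and $x'$ *collide at radius $r$*, and write $x\sim_rx'$, if $F(B(x,r))\cap F(B(x',r))\neq\emptyset$.

### 5.1 Conditions for the Existence of a Collision

**Theorem 5.1.** *Let $n\ge1$, and let $x_1,\dots,x_n,x'_1,\dots,x'_n$ be independent standard Gaussian vectors. With probability at least $1/4$, some $x_i$ and some $x'_j$ collide at radius $3600\sqrt m\;n^{-1/m}$.*

The proof, in Appendix C, has three steps. First, the van Kampen–Flores theorem shows that the images under $F$ of two independent random $m$-dimensional ellipsoids meet with probability at least $15^{-m}$.

Second, we compare an ellipsoid with a single Gaussian point. For $r\le\sqrt m$, the probability that the ellipsoid meets a given set is at most $(C\sqrt m/r)^m$ times the probability that the point falls within distance $r$ of the set. Covering the ellipsoid by balls would give $(C\sqrt d/r)^m$ instead. This saving is the source of the factor $\sqrt{k/d}$.

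Third, we apply the comparison separately to points that collide with many others and to the remaining collisions. Either the sample is likely to contain a point of the first kind, or the remaining collisions are spread out enough for a second moment argument.

For a single pair of points, the extremal map can be identified exactly. Let $\chi_k$ denote the norm of a standard Gaussian vector in $\mathbb R^k$.

**Proposition 5.2.** *For independent standard Gaussian vectors $x,x'$ and every $r>0$,*
$$\Pr[x\sim_rx']\ \ge\ \Pr[\chi_k\le\sqrt2\,r].$$
*Equality holds when $F$ is an orthogonal projection of rank $k$.*

This is a short consequence of the waist inequality for odd maps of Akopyan and Karasev (2020). It supplies the constant in Theorem 4.4.

### 5.2 Comparison to the Waist Inequality

Waist inequalities alone do not give Theorem 5.1. Gromov's inequality provides one fiber of $F$ whose $r$-neighborhood has Gaussian measure at least $\Pr[\chi_k\le r]$, which is of order $r^k$ for fixed $k$. Waiting for a point of each class to land there gives the radius $n^{-1/k}$, with only about half the correct exponent.

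Proposition 5.2 shows that the *expected* number of collisions is at least of order $n^2r^k$, which suggests the radius $n^{-2/k}$. For odd $k$ this prediction is false, by Theorem 4.2. A nonlinear map can confine almost all of its collisions to a small set that the sample usually misses. Alpert and Guth (2015) found a related phenomenon for the volumes of fibers. Theorem 5.1 limits how small that set can be.

## 6 Conclusion

The trade-off between width and robustness found by Egosi et al. (2025) persists beyond the first layer. It governs every narrow layer until the layers before it are large enough to hold nearly one bit per sample. The optimal exponent is $1/\lceil k/2\rceil$, and no data-independent continuous map avoids the factor $\sqrt{k/d}$.

Three questions remain. For $k\ll\log N$, our bounds differ in general by a polylogarithmic factor. For real weights, we match the lower bound only when the dimension and the depth are subpolynomial in $N$. Finally, the labels of the Gaussian dataset are unrelated to its inputs, and it would be useful to know which structured label distributions allow narrower layers.

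# Appendix

## A Additional Notations

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and $\gamma^2=\gamma\otimes\gamma$. For $Z\subseteq\mathbb R^d$, write $Z^r=Z+B(0,r)$. This set is closed whenever $Z$ is. A *Gaussian ellipsoid* is a set $\Sigma=G\,\mathbb S^m$, where $\mathbb S^m$ is the unit sphere of $\mathbb R^{m+1}$ and $G$ is a $d\times(m+1)$ matrix with independent standard Gaussian entries. The published results that we use are stated as Facts E.1–E.6 in Appendix E.

## B Proofs of the Main Results

### B.1 Random Projections

Let $\Pi$ be a uniformly random orthogonal projection of rank $k$. It $\sigma$-preserves a dataset if $\|\Pi(x_i-x_j)\|>2\sigma$ for each of the at most $N^2/4$ differently labeled pairs. Set $2\sigma/\delta=\sqrt{\beta k/d}$. By Fact E.3, each pair fails with probability at most $N^{-2}$ if $\beta=e^{-1}N^{-4/k}$. This proves (1). When $k>8\log N$, the same holds for $\beta=1-\sqrt{8\log N/k}$, and so
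$$\rho(N,d,k,b)\ \ge\ \frac12\sqrt{\frac kd}\left(1-\sqrt{\frac{8\log N}k}\right)^{1/2}.\tag{2}$$

### B.2 Proofs of Theorems 4.1 and 4.4

Let $d\ge48\log N$, and put
$$\delta_0=\sqrt{2d}\left(1-\sqrt{12\log N/d}\right)^{1/2}\ge\sqrt d .$$
In the Gaussian dataset, $\|x_i-x_j\|$ is distributed as $\sqrt2\chi_d$. By Fact E.3 and a union bound, the dataset is $\delta_0$-separated with probability at least $1-1/(4N)$.

**Lemma B.1.** *A fixed continuous $F:\mathbb R^d\to\mathbb R^k$ $\sigma$-preserves the Gaussian dataset with probability at most $2^{-4b}$ in each of the following cases:*

1. $\sqrt2\,\sigma\ge\sqrt k+5\sqrt{b/N}$;
2. $b\le N/20$ *and* $\sigma\ge3600\sqrt m\,(40b/N)^{1/m}$.

*Proof.* In case 1, form $\lfloor N/2\rfloor\ge N/3$ disjoint differently labeled pairs. By Proposition 5.2 and Fact E.3, each pair avoids a collision with probability at most $e^{-25b/(2N)}$. The pairs are independent, and $e^{-25b/6}\le2^{-4b}$.

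In case 2, form $10b$ disjoint blocks, each with $n=\lfloor N/(20b)\rfloor\ge N/(40b)$ points of each label. By Theorem 5.1, all blocks avoid a collision with probability at most $(3/4)^{10b}\le2^{-4b}$. ∎

Let $\sigma$ be as in either case, and draw a $b$-bit encoder independently of the Gaussian dataset. Conditioning on the encoder and taking a union bound shows that some member $\sigma$-preserves the dataset with probability at most $2^{-3b}\le1/8$. If the encoder guaranteed the ratio $\sigma/\delta_0$, this probability would be at least $\frac23\cdot\frac78$. Therefore
$$\rho(N,d,k,b)\le\sigma/\delta_0.\tag{3}$$

For $b\le N/20$, Theorem 4.1 follows from (3) and case 2. For $N/20<b\le N$, case 1 gives $\rho\le5\sqrt{k/d}$. This suffices because $(b/N)^{1/m}\ge1/20$. Theorem 4.4 follows from (2), (3) and case 1, using $k<d$. ∎

### B.3 Proofs of Theorem 4.2 and Proposition 4.7

If $k>\log N$, then Theorem 4.2 follows from (1). Assume that $k\le\log N$, and rescale so that $\delta=1$. Set
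$$D=\lceil25\log N\rceil,\qquad t=\Big\lfloor\frac b{2D}\Big\rfloor+1,\qquad \eta=\frac m{24eD}\Big(\frac tN\Big)^{1/m},\qquad\sigma=\frac\eta{\sqrt d}.$$
Since $t\le N$ and $m\le D/25$, we have $\eta\le1/80$. Since $t\ge b/(2D)$,
$$\sigma\ \ge\ \frac{m}{48eD^2\sqrt d}\Big(\frac bN\Big)^{1/m}.$$
As $m\ge\sqrt k/2$, it suffices to guarantee this radius $\sigma$.

**The features.** We use a continuous version of the periodic quantizer of Boufounos (2012). Let $\tau(s)$ be the truncation to $[0,1]$ of
$$\frac12+\frac{\operatorname{dist}(s,2\mathbb Z)-1/2}{2\eta}.$$
When $s$ is at distance at least $\eta$ from $\frac12+\mathbb Z$, the value $\tau(s)$ is the parity of the nearest integer. For $l=1,\dots,D$, draw independently $w_l\sim\gamma$ and $u_l$ uniform in $[0,2]$. Define $z:\mathbb R^d\to[0,1]^D$ by
$$z_l(x)=\tau(\langle w_l,x\rangle+u_l).$$

Call $l$ *free* for $i$ if $\langle w_l,x_i\rangle+u_l$ is within $\eta+\sigma\|w_l\|$ of $\frac12+\mathbb Z$. This has probability at most $2\eta+2\sigma\,\mathbb E\|w_l\|\le4\eta$, independently for different $l$. If $l$ is not free, then $z_l$ is identically $0$ or identically $1$ on $B(x_i,\sigma)$. Fixing these values defines a face $Q_i$ of $[0,1]^D$ that contains $z(B(x_i,\sigma))$. Call $i$ *exceptional* if $\dim Q_i\ge m$.

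**Few points are exceptional.** Each $i$ is exceptional with probability at most
$$\binom Dm(4\eta)^m\le\Big(\frac{4eD\eta}m\Big)^m\le\frac t{6N}.$$
By Markov's inequality, at most $t-1$ indices are exceptional with probability at least $5/6$.

**Different labels receive disjoint faces.** Let $y_i\ne y_j$ and $\xi=\langle w_l,x_i-x_j\rangle$, a centered Gaussian of variance at least $1$. Given $w_l$, the integers nearest to $\langle w_l,x_i\rangle+u_l$ and $\langle w_l,x_j\rangle+u_l$ have different parities with probability $\operatorname{dist}(\xi,2\mathbb Z)$. We have
$$\operatorname{dist}(\xi,2\mathbb Z)\ge\frac2\pi\sin^2\frac{\pi\xi}2=\frac{1-\cos\pi\xi}\pi,$$
and the right side has expectation at least $(1-e^{-\pi^2/2})/\pi>0.3$. So with probability at least $0.3-8\eta\ge1/5$, coordinate $l$ is fixed to opposite values on $Q_i$ and $Q_j$. Every differently labeled pair has such a coordinate, except with probability $\frac14N^2e^{-D/5}\le1/12$.

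Both events hold together with probability at least $3/4$. Condition on an outcome of $(w_l,u_l)_{l\le D}$ for which they do.

**The family.** Draw an independent $k\times D$ matrix $W$ with independent entries uniform in $[0,1/(2D)]$. For each list $\mathcal L$ of at most $t-1$ labeled faces of the cube, define
$$\psi_{\mathcal L}(z)=\sum_{(Q,y)\in\mathcal L}y\,[1-\operatorname{dist}_1(z,Q)]_+,\qquad F_{\mathcal L}(x)=Wz(x)+\psi_{\mathcal L}(z(x))\,e_1,$$
where $\operatorname{dist}_1$ is the $l_1$ distance. There are at most $(2\cdot3^D+1)^{t-1}\le4^{D(t-1)}\le2^b$ lists, so this is a $b$-bit encoder.

Choose the list of pairs $(Q_i,y_i)$ with $i$ exceptional, and write $\psi=\psi_{\mathcal L}$. This choice does not depend on $W$. Take $y_i=1$ and $y_j=-1$. A collision between $x_i$ and $x_j$ would give $z\in Q_i$ and $z'\in Q_j$ with
$$W(z-z')+(\psi(z)-\psi(z'))\,e_1=0.\tag{4}$$

Faces with different labels are at $l_1$ distance at least $1$, so $\psi(z)\ge0\ge\psi(z')$. If $i$ or $j$ is exceptional, then $\psi(z)-\psi(z')\ge1$. The first coordinate of $W(z-z')$ has absolute value at most $1/2$, so (4) fails.

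Otherwise, pick a coordinate $l$ that is fixed to opposite values on $Q_i$ and $Q_j$, and condition on all columns of $W$ except the $l$-th. Equation (4) places the $l$-th column in a fixed Lipschitz image of $Q_i\times Q_j$. This product has dimension at most $2m-2<k$, so its image is a null set in $\mathbb R^k$. Hence, almost surely, no differently labeled pair collides. This proves Theorem 4.2. ∎

**Realization by a network.** By Markov's inequality, $\sum_l\|w_l\|^2\le12Dd$ with probability at least $11/12$. Fix an outcome for which this holds and $F_{\mathcal L}$ is $\sigma$-preserving. On the balls $B(x_i,\sigma)$, all arguments of $\tau$ then lie in $[-2^q,2^q]$ for an integer $q=O(\log(RdN))$.

On this interval we compute $\operatorname{dist}(s,2\mathbb Z)$ by repeated folding, as in Telgarsky (2016). Apply $s\mapsto|s|$, then $s\mapsto|s-2^j|$ for $j=q-1,\dots,1$, and finally $s\mapsto1-|s-1|$. Each step takes two neurons, as does the truncation. So $z$ is computed by $O(q)$ layers of width $2D$.

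On the cube, $\operatorname{dist}_1(z,Q)$ is an affine function of $z$. One further layer of at most $D+t-1$ neurons therefore holds $z$ and all terms of $\psi$. A last layer of width $k$ outputs $F_{\mathcal L}+te_1$, which has nonnegative coordinates. The number of parameters is $O(dD+qD^2+tD)$, and $tD\le b+D$. This proves Proposition 4.7. ∎

### B.4 Proof of Theorem 4.5

Fix an encoder architecture with $k<d$ outputs and $V\le cN$. Let $F_\theta$ be the encoder with parameters $\theta\in\mathbb R^P$, and set
$$Z_\theta=\{(a,a')\in\mathbb R^{2d}:F_\theta(a)=F_\theta(a')\}.$$
Let $J=\lceil C_1V\rceil$ for a large constant $C_1$, and take $c$ small enough that $J\le N/2$. Form $J$ disjoint blocks, each with $n=\lfloor N/(2J)\rfloor\ge N/(4J)$ points of each label. Put $s=\sqrt2\cdot3600\sqrt m\,n^{-1/m}$.

Say that a block *defeats* $\theta$ if it contains a differently labeled pair $(x,x')$ with $\operatorname{dist}((x,x'),Z_\theta)\le s$. By Theorem 5.1, a random block defeats each fixed $\theta$ with probability at least $1/4$. If $\theta$ is defeated, then $F_\theta$ is not $s$-preserving.

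Any $2J$ blocks contain at most $N^2$ such pairs. By Lemma D.1, the subset of these blocks that defeats $\theta$ takes at most $e^{O(V)}$ values as $\theta$ varies. By Fact E.4, the probability that some $\theta$ is defeated by none of our $J$ blocks is at most
$$2e^{O(V)}2^{-J/8}\le e^{-5V}\le N^{-5P},$$
provided that $C_1$ is large enough.

At most $2^P$ architectures have $P$ parameters, since their layer widths are positive integers with sum at most $P$. The total failure probability is thus at most $\sum_{P\ge1}(2N^{-5})^P\le1/(2N)$. Separation fails with probability at most $1/(4N)$. Outside these events, every $\sigma$-preserving encoder with $V\le cN$ satisfies $\sigma<s\le C\sqrt k\,(V/N)^{1/m}$. ∎

## C Proofs for Section 5

### C.1 Proof of Proposition 5.2

The vectors $z=(x+x')/2$ and $u=(x-x')/2$ are independent, with law $\mathcal N(0,I_d/2)$. Given $z$, the map $\phi(v)=F(z+v)-F(z-v)$ is odd and continuous. If $\phi(v)=0$ and $\|u-v\|\le r$, then $z+v\in B(x,r)$ and $z-v\in B(x',r)$ have the same image. By Fact E.2, such a $v$ exists with probability at least $\Pr[\chi_k/\sqrt2\le r]$.

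For an orthogonal projection $\Pi$, a collision occurs exactly when $\|\Pi u\|\le r$, which gives equality. ∎

### C.2 Gaussian Ellipsoids

The first lemma uses the rotation argument of Maurey and Pisier (see Pisier, 1986).

**Lemma C.1.** *Let $Z\subseteq\mathbb R^d$ be closed, let $\varphi,s>0$, and let $X,Y\sim\gamma$ be independent. Then*
$$\Pr\big[X\cos t+Y\sin t\in Z\text{ for some }|t|\le\varphi\big]\le(1+2\varphi/s)\,\gamma(Z^s).$$

*Proof.* Let $f=[1-\operatorname{dist}(\cdot,Z)/s]_+$ and $X_t=X\cos t+Y\sin t$. For each $t$, the vector $X_t$ and its derivative $\dot X_t$ are independent with law $\gamma$. The function $f$ is $(1/s)$-Lipschitz and vanishes outside $Z^s$. By the theorems of Rademacher and Fubini, almost surely $f$ is differentiable at $X_t$ for almost every $t$. If the arc meets $Z$, then
$$1\le f(X_0)+\int_{-\varphi}^{\varphi}|\langle\nabla f(X_t),\dot X_t\rangle|\,dt.$$
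The first term has expectation at most $\gamma(Z^s)$. The integrand has expectation at most $\mathbb E\|\nabla f(X_t)\|\le\gamma(Z^s)/s$. Markov's inequality finishes the proof. ∎

**Lemma C.2.** *Let $\Sigma,\Sigma'$ be independent Gaussian ellipsoids, let $r>0$, and put $K=(2+18\sqrt m/r)^m$.*

1. *For closed $Z\subseteq\mathbb R^d$, we have $\Pr[\Sigma\cap Z\ne\emptyset]\le K\gamma(Z^r)$.*
2. *For closed $Z\subseteq\mathbb R^d\times\mathbb R^d$, we have $\Pr[(\Sigma\times\Sigma')\cap Z\neq\emptyset]\le K^2\gamma^2\big(Z+B(0,r)\times B(0,r)\big)$.*

*Proof.* We first treat a patch of the sphere that is swept out by $m$ short rotations. For $1\le j\le m$, let $\varphi_j=\arcsin\sqrt{2/(j+1)}$. Then
$$\Phi:=\sum_{j=1}^m\varphi_j\le\frac\pi{\sqrt2}\sum_{j=1}^m\frac1{\sqrt{j+1}}\le4.5\sqrt m .$$
Define $S_0=\{1\}\subset\mathbb S^0$ and
$$S_j=\{(\alpha\cos t,\sin t):\alpha\in S_{j-1},\ |t|\le\varphi_j\}\subseteq\mathbb S^j.$$
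A uniform point of $\mathbb S^j$ has the form $(\alpha\cos t,\sin t)$, where $\alpha$ is uniform on $\mathbb S^{j-1}$, the angle $t\in[-\pi/2,\pi/2]$ is independent of $\alpha$, and $\mathbb E\sin^2t=1/(j+1)$. By Markov's inequality, $|t|\le\varphi_j$ with probability at least $1/2$. Since $S_1$ is a half circle, $S_m$ has normalized measure at least $2^{-m}$.

Put $s_j=r\varphi_j/\Phi$, and let $G_j$ be a $d\times(j+1)$ standard Gaussian matrix. We claim that for every closed $Z$,
$$\Pr[G_jS_j\cap Z\neq\emptyset]\le(1+2\Phi/r)^j\,\gamma(Z^{s_1+\dots+s_j}).\tag{5}$$
For $j=0$ both sides equal $\gamma(Z)$. For the induction step, write $G_j=(G_{j-1},g)$ and define the closed set
$$T_g(Z)=\{x:\ x\cos t+g\sin t\in Z\text{ for some }|t|\le\varphi_j\}.$$
Then $G_jS_j$ meets $Z$ exactly when $G_{j-1}S_{j-1}$ meets $T_g(Z)$. Also $T_g(Z)^s\subseteq T_g(Z^s)$, because $|\cos t|\le1$. Condition on $g$ and apply the induction hypothesis. With $s=s_1+\dots+s_{j-1}$, the left side of (5) is at most
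$$(1+2\Phi/r)^{j-1}\,\mathbb E_g\,\gamma(T_g(Z^s)).$$
By Lemma C.1, the expectation is at most $(1+2\varphi_j/s_j)\gamma(Z^{s+s_j})$. Since $\varphi_j/s_j=\Phi/r$, this proves (5).

Now let $O$ be an independent uniformly random orthogonal matrix of size $m+1$. If $G_m\alpha\in Z$ for some $\alpha\in\mathbb S^m$, then $\alpha\in OS_m$ with conditional probability at least $2^{-m}$. The matrices $G_mO$ and $G_m$ have the same law, so
$$\Pr[\Sigma\cap Z\ne\emptyset]\le2^m\Pr[G_mS_m\cap Z\neq\emptyset]\le K\gamma(Z^r).$$

For item 2, let $X,X'\sim\gamma$ be independent of each other and of the ellipsoids. For compact $A$, the set $\{a:(a,a')\in Z\text{ for some }a'\in A\}$ is closed, and likewise with the two factors exchanged. Apply item 1 first conditionally on $\Sigma'$, and then conditionally on $X$:
$$\Pr[\Sigma\times\Sigma'\text{ meets }Z]\le K\Pr[B(X,r)\times\Sigma'\text{ meets }Z]\le K^2\Pr[B(X,r)\times B(X',r)\text{ meets }Z].$$
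The last probability is the measure in item 2. ∎

**Lemma C.3.** *For independent Gaussian ellipsoids, $\Pr[F(\Sigma)\cap F(\Sigma')\neq\emptyset]\ge15^{-m}$.*

*Proof.* Draw $g_1,\dots,g_{2m+3}\sim\gamma$ independently, and regard $\mathbb R^k$ as a subspace of $\mathbb R^{2m}$. Apply Fact E.1 to the map
$$\lambda\mapsto F\Big(\sum_i\lambda_ig_i/\|\lambda\|\Big)$$
on the $m$-skeleton of the standard simplex in $\mathbb R^{2m+3}$. It gives two disjoint faces whose images meet. We may enlarge them to disjoint faces with exactly $m+1$ vertices each. So there are always two disjoint $(m+1)$-subsets of the $g_i$ whose ellipsoids have intersecting images.

For each fixed pair of disjoint subsets, the two ellipsoids are independent Gaussian ellipsoids. The number of unordered pairs is $(2m+3)!/(2((m+1)!)^2)$. This equals $15$ at $m=1$, and grows by a factor less than $5$ with each increase of $m$. The lemma follows from a union bound. ∎

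### C.3 Proof of Theorem 5.1

Let $r=1200\sqrt m\,n^{-1/m}$, so that we seek a collision at radius $3r$. If $r>\sqrt m$, then Proposition 5.2 and Markov's inequality give
$$\Pr[x_1\not\sim_{3r}x'_1]\le\frac k{18r^2}\le\frac19,$$
and we are done. Assume that $r\le\sqrt m$. Then $K\le(20\sqrt m/r)^m$ in Lemma C.2, and hence
$$n\ge4\cdot15^mK.\tag{6}$$

Define $\deg_r(x)=\gamma\{x':x\sim_rx'\}$ and
$$H=\{x:\deg_r(x)\ge1/n\},\qquad\Gamma=\{(x,x'):x\sim_rx',\ x\notin H,\ x'\notin H\}.$$
The relation $\sim_r$ is a closed subset of $\mathbb R^{2d}$. By Fatou's lemma $\deg_r$ is upper semicontinuous, so $H$ is closed. Let
$$Z=\{(a,a'):F(a)=F(a'),\ a\notin H^r,\ a'\notin H^r\}.$$
Then $Z+B(0,r)\times B(0,r)\subseteq\Gamma$. The set $Z$ is an increasing union of countably many closed sets, so item 2 of Lemma C.2 applies to it by monotone convergence.

If $F(\Sigma)$ meets $F(\Sigma')$, then $\Sigma$ meets $H^r$, or $\Sigma'$ meets $H^r$, or $\Sigma\times\Sigma'$ meets $Z$. Lemmas C.2 and C.3 therefore give
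$$15^{-m}\le2K\gamma(H^{2r})+K^2\gamma^2(\Gamma).$$
By (6), we have $2K/n+K^2/n^2<15^{-m}$. So at least one of the following cases holds.

- **Case 1: $\gamma(H^{2r})\ge1/n$.** For each $x\in H^{2r}$, the ball $B(x,3r)$ contains $B(h,r)$ for some $h\in H$. Hence $\deg_{3r}(x)\ge1/n$. With probability at least $1-1/e$, some $x_i$ lies in $H^{2r}$. Given such $x_1,\dots,x_n$, with probability at least $1-1/e$ some $x'_j$ collides with that $x_i$ at radius $3r$. The product exceeds $1/4$.

- **Case 2: $\gamma^2(\Gamma)\ge1/n^2$.** Let $M$ count the pairs $(i,j)$ with $(x_i,x'_j)\in\Gamma$, and let $\mu=\mathbb EM\ge1$. Every horizontal or vertical section of $\Gamma$ has measure at most $1/n$. Split the terms of $M^2$ according to whether the two pairs share neither index, one index or both. This gives
$$\mathbb EM^2\le\mu^2+2\mu\,\frac{n-1}n+\mu\le4\mu^2 .$$
By the Cauchy–Schwarz inequality, $\Pr[M>0]\ge\mu^2/\mathbb EM^2\ge1/4$. ∎

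## D A Lemma Used for Networks With Real Weights

The proof adapts the sign-counting method of Goldberg and Jerrum (1995), and its layerwise form in Bartlett et al. (2019), to collisions.

**Lemma D.1.** *Fix an encoder architecture with $P\le N$, a number $s>0$, and at most $N^2$ points $p_i\in\mathbb R^{2d}$. As $\theta$ ranges over $\mathbb R^P$, the set $\{i:\operatorname{dist}(p_i,Z_\theta)\le s\}$ takes at most $e^{O(V)}$ values.*

*Proof.* Note that $d,L,U\le P\le N$. An *activation pattern* records which neurons have positive input. Each pattern defines a closed polyhedron in $\mathbb R^d$ through $U$ weak inequalities, and $F_\theta$ is affine on that polyhedron. All the coefficients are polynomials in $\theta$ of degree at most $L$.

Let $\mathcal A$ be any list that contains all patterns realized at $\theta$. Then $Z_\theta$ is a union of polyhedra $\{w:Aw\le a\}$, one for each pair of patterns in $\mathcal A$. Each has at most $2U+2k\le4U$ inequalities.

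The point of a nonempty such polyhedron nearest to $p$ has the form
$$p_I=p-A_I^\top(A_IA_I^\top)^{-1}(A_Ip-a_I),$$
where $I$ is a possibly empty set of linearly independent rows. So the polyhedron is within distance $s$ of $p$ exactly when some $I$ satisfies
$$\det(A_IA_I^\top)\ne0,\qquad Ap_I\le a,\qquad\|p_I-p\|^2\le s^2.$$
By Cramer's rule, these conditions are decided by the signs of at most $4U+2$ polynomials in $\theta$ of degree $O(dL)$. There are at most $\min\{2^{4U},(4U+1)^{2d}\}$ choices of $I$. Hence, among the $\theta$ whose realized patterns lie in $\mathcal A$, the set in the lemma is determined by the signs of
$$|\mathcal A|^2\cdot\min\{2^{4U},N^{O(d)}\}\cdot N^{O(1)}\tag{7}$$
fixed polynomials of degree $N^{O(1)}$.

Taking for $\mathcal A$ all $2^U$ patterns and applying Fact E.5 gives the first bound, $\exp(O(P(U+\log N)))$.

For the second bound, let $\mathcal A_l(\theta)$ be the set of realized patterns of the first $l$ layers. A list of $q$ affine functions on $\mathbb R^d$ has at most $(q+1)^d$ patterns of positivity. Applying this layer by layer gives $|\mathcal A_l(\theta)|\le(U+1)^{dL}=N^{O(dL)}$.

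Each pattern in $\mathcal A_{l-1}$ turns the inputs of the neurons in the first $l$ layers into a list of at most $U$ affine functions. By Fact E.6, its realized extensions are determined by the signs of $N^{O(d)}$ minors, each of degree at most $(d+1)L$ in $\theta$. By Fact E.5, each value of $\mathcal A_{l-1}$ therefore leads to at most $N^{O(PdL)}$ values of $\mathcal A_l$. So $\mathcal A_L$ takes at most $N^{O(PdL^2)}$ values. For each of them, (7) and Fact E.5 leave at most $N^{O(PdL)}$ possibilities for the set in the lemma. The total is $\exp(O(PdL^2\log N))$. ∎

## E Background Material

**Fact E.1** (van Kampen–Flores; Matoušek, 2003, Theorem 5.1.1). Every continuous map from the $m$-skeleton of the $(2m+2)$-dimensional simplex to $\mathbb R^{2m}$ identifies two points that lie in vertex-disjoint faces.

**Fact E.2** (Akopyan and Karasev, 2020, Theorem 4.2). Let $\nu$ be a radially symmetric probability measure on $\mathbb R^d$, and let $\phi:\mathbb R^d\to\mathbb R^k$ be odd and continuous. Then $\nu((\phi^{-1}(0))^r)\ge\nu(E^r)$ for every $r>0$, where $E$ is a linear subspace of codimension $k$.

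**Fact E.3** (Standard Gaussian tail bounds; Dasgupta and Gupta, 2003, Lemma 2.2). For $s\ge0$ and $\epsilon\in(0,1)$,
$$\Pr[\chi_k\ge\sqrt k+s]\le e^{-s^2/2},\qquad\Pr[\chi_d^2\le(1-\epsilon)d]\le e^{-d\epsilon^2/4}.$$
For a unit vector $v\in\mathbb R^d$, a uniformly random orthogonal projection $\Pi$ of rank $k$, and $\beta\in(0,1)$,
$$\Pr\big[\|\Pi v\|^2\le\beta k/d\big]\le\exp\big(\tfrac k2(1-\beta+\log\beta)\big).$$

**Fact E.4** (Double sampling; Blumer et al., 1989). Consider a semialgebraic family of sets, each of probability at least $\epsilon$. Suppose that it cuts out at most $\Lambda$ subsets of any $2J$ points, where $J\ge8/\epsilon$. Then the probability that some set in the family misses all of $J$ independent samples is at most $2\Lambda\,2^{-\epsilon J/2}$.

**Fact E.5** (Warren's bound; see Goldberg and Jerrum, 1995). Any $q\ge1$ polynomials of degree at most $\Delta\ge1$ in $P$ real variables realize at most $(8e\Delta q)^P$ sign vectors in $\{-,0,+\}^q$.

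**Fact E.6** (A chirotope determines its covectors; Björner et al., 1999, Chapter 3). The set of sign vectors of $Ax+a$, as $x$ ranges over $\mathbb R^d$, is determined by the signs of all minors of the matrix $(A\mid a)$.
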